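# Average-Reward CMDPs on Arbitrary State Spaces: Strong Duality and the Price of Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether stationary policies suffice for average-reward constrained Markov decision processes (CMDPs) on arbitrary measurable state and action spaces. We prove that they do, and that strong duality holds over them, if the Slater condition holds and the Bellman optimality equation of each unconstrained Lagrangian problem has bounded approximate solutions. No recurrence, compactness, continuity or invariant measure is needed. This answers a question of Yu, Baek and Lee (2026).

The result is quantitative. Suppose the Bellman solutions have span at most $H$, and fix the Slater constant. Then one stationary policy has expected violation $O(H^2/\epsilon^2)$ and expected regret $\epsilon T+O(H^2/\epsilon^2)$, from every initial state and at every horizon $T$. We show that the order $H^2/\epsilon^2$ is optimal. For dominated transition kernels, we extend strong duality to any finite number of constraints. Finally, we give a polynomial-time algorithm that learns a feasible, near-optimal stationary policy for a linear CMDP from a generative model, with no dependence on the number of states.

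## 1 Introduction

Safe reinforcement learning in continuing tasks is commonly modeled by average-reward CMDPs (Altman, 1999). Most algorithms replace the constraint by a Lagrange multiplier and solve unconstrained problems. Strong duality over stationary policies justifies this reduction. It says that the value found through the multiplier can be approached by a single feasible policy that needs no clock and no memory.

For finite models, this property is classical under the unichain assumption. Yu, Baek and Lee (2026) proved it for weakly communicating models, using the geometry of occupation measures. They left infinite state and action spaces open, because their argument rests on a finite-dimensional linear program.

Infinite spaces are where function approximation is needed. The standard assumption for unconstrained learning there is that the Bellman optimality equation has a bounded solution (Wei et al., 2021; Hong et al., 2024). This assumption provides no recurrent state, and it can hold when no policy has an invariant probability measure. Existing duality theory for infinite average-reward CMDPs relies on recurrence or on invariant measures, so it does not apply.

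We show that the assumption used for unconstrained learning is already enough. Our contributions are as follows.

- **Strong duality on arbitrary spaces (Theorem 1).** We construct feasible, near-optimal stationary policies from a monotone fixed-point equation, without occupation measures. Communication between states cannot replace the Bellman assumption (Appendix B).
- **The price of stationarity (Theorems 1 and 2).** Our $\epsilon$-optimal policies have transient loss $O(H^2/\epsilon^2)$, whatever the size of the model. We prove a matching lower bound on finite instances where a clock achieves $O(H/\epsilon)$.
- **Several constraints (Theorem 3).** For dominated kernels, which include all countable and all linear models, we prove strong duality with any finite number of constraints. We also show that stationary policies attain the whole relative interior of the set of achievable gain vectors.
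- **Learning (Theorem 4).** For linear CMDPs with a generative model, the construction runs in polynomial time and returns an exactly feasible stationary policy.

Appendix A discusses related work.

## 2 Preliminaries

**Infinite-horizon average-reward CMDP.** Let $\mathcal S,\mathcal A$ be measurable spaces and $P$ a transition kernel. Let $r,g:\mathcal S\times\mathcal A\to[0,1]$ be measurable, let $b\in[0,1]$, and put $c=g-b$. All functions and policies below are measurable. We write $\Pi$ for the stationary randomized policies and $\Pi^{\rm HR}$ for the history-dependent ones.

Limits of averages need not exist in infinite models, so we define
$$J_f^\pi(s)=\liminf_{T\to\infty}\frac1T\,\mathbb E_s^\pi\sum_{t=1}^T f(s_t,a_t).$$
The problem is
$$J_r^*(s_1)=\sup_{\pi\in\Pi}\ J_r^\pi(s_1)\quad\text{s.t.}\quad J_g^\pi(s_1)\ge b.\tag{CMDP}$$

Let $Pv(s,a)=\int v\,dP(\cdot|s,a)$ and $\mathrm{sp}(v)=\sup v-\inf v$. For $\pi\in\Pi$, let $f_\pi$ and $P_\pi v$ be the averages of $f$ and $Pv$ over $a\sim\pi(\cdot|s)$. For bounded $v$, telescoping gives
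$$f_\pi+P_\pi v-v\ge\rho\quad\Longrightarrow\quad \mathbb E_s^\pi\sum_{t=1}^T\big(\rho-f(s_t,a_t)\big)\le \mathrm{sp}(v)\quad\text{for all }s,T.\tag{1}$$

**Bellman optimality setting.** A *$\xi$-solution* for a bounded reward $f$ consists of a number $\rho$, a bounded function $h$ and a deterministic stationary policy $\sigma$ such that
$$f+Ph-h\le\rho+\xi\ \text{ on }\mathcal S\times\mathcal A,\qquad f_\sigma+P_\sigma h-h\ge\rho-\xi\ \text{ on }\mathcal S.\tag{2}$$
We call $f$ *solvable* if it has a $\xi$-solution for every $\xi>0$. It is solvable *with span $H$* if these can all be chosen with $\mathrm{sp}(h)\le H$.

Telescoping (2) shows that no policy has limsup average above $\rho+\xi$, while $\sigma$ has liminf average at least $\rho-\xi$. A solvable $f$ therefore has an optimal gain $\rho(f)$ that is the same for all initial states, for $\Pi$ and $\Pi^{\rm HR}$, and for liminf and limsup. Every $\xi$-solution satisfies $|\rho-\rho(f)|\le\xi$.

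**Assumption 1.** The reward $r+\lambda c$ is solvable for every $\lambda\ge0$.

Every finite weakly communicating model satisfies this assumption, even with $\xi=0$ (Puterman, 1994).

**Assumption 2 (Slater condition).** Some $\bar\pi\in\Pi^{\rm HR}$ has $J_g^{\bar\pi}(s_1)\ge b+\gamma$, where $\gamma\in(0,1]$.

The map $\lambda\mapsto\rho(r+\lambda c)$ is Lipschitz, is at least $\gamma\lambda$, and is at most $1$ at $\lambda=0$. It thus attains its minimum $\rho^*$ over $\lambda\ge0$ at some $\lambda^*\le1/\gamma$.

**Linear CMDP with a generative model.** In Section 4, $P(\cdot|s,a)=\phi(s,a)^\top\nu(\cdot)$. The feature map $\phi$ is known, bounded and spans $\mathbb R^d$, and $\nu$ is an unknown vector of finite signed measures. There, $\mathcal A$ is finite, $r,g,b$ are known, and the learner may sample from $P(\cdot|s,a)$ at chosen pairs.

We assume that a barycentric spanner is given (Awerbuch and Kleinberg, 2008). This is a set of pairs $z_1,\dots,z_d$ with
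$$\phi(s,a)=\sum_{l=1}^d\alpha_l(s,a)\phi(z_l),\qquad|\alpha_l(s,a)|\le2.$$
By Cramer's rule, any $d$ pairs whose absolute feature determinant is at least half the supremum will do.

## 3 Strong duality

The dual function over stationary policies is
$$D(\lambda)=\sup_{\pi\in\Pi}\ J_r^\pi(s_1)+\lambda\big(J_g^\pi(s_1)-b\big).$$

**Theorem 1.** *Let $\mathcal S,\mathcal A$ be arbitrary measurable spaces, and let Assumptions 1 and 2 hold.*

1. *Strong duality holds: $J_r^*(s_1)=D(\lambda^*)=\min_{\lambda\ge0}D(\lambda)=\rho^*$. The constrained value over $\Pi^{\rm HR}$ is also $\rho^*$.*
2. *For every $\epsilon\in(0,1]$ there are $B<\infty$ and a stationary policy $\pi$, randomizing at each state between two deterministic policies, such that for all $s$ and $T$,*
$$\mathbb E_s^\pi\sum_{t=1}^T\big(b-g(s_t,a_t)\big)\le10B,\qquad \mathbb E_s^\pi\sum_{t=1}^T\big(\rho^*-r(s_t,a_t)\big)\le7\epsilon T+\frac{36B}{\gamma}.\tag{3}$$
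*If $r+\lambda c$ is solvable with span $H\ge1$ for all $\lambda\in[0,3/\gamma]$, one can take $B=H^2/\epsilon^2$.*

The order of $B$ cannot be improved, even in finite models and even if the constraint is relaxed.

**Theorem 2.** *Let $H\ge1$ and $0<\epsilon\le10^{-4}$. There is a finite unichain CMDP with two actions, satisfying Assumption 1 with span $H$ and Assumption 2 with $\gamma=1/4$, with the following property. If a stationary policy makes both expectations in (3) at most $\epsilon T+M$ for all $s$ and $T$, then*
$$M\ge10^{-7}H^2/\epsilon^2.$$

### 3.1 Challenges and techniques: strong duality

Multipliers just above and below $\lambda^*$ give two policies, $\sigma_+$ and $\sigma_-$. Roughly, the first earns a constraint surplus and the second runs a deficit. Both are nearly optimal for the Lagrangian, but each switch between them can cost order $H$.

With a clock, one alternates them in long blocks. In a finite model, one mixes their occupation measures. We have neither tool, and tossing a fixed coin at every step may switch far too often.

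Our idea is to reverse the direction of the dual update. A primal–dual algorithm acts according to its *past* constraint surplus, which requires memory. We act according to the expected *future* surplus $x(s)$, which is a function of the state. Since $x$ depends on the policy, this leads to a fixed-point problem. We solve it in three steps.

**Step 1: Two policies and two barriers.** Fix $\epsilon\in(0,1]$ and set
$$\Delta=\gamma\epsilon/16,\qquad \xi=\Delta\epsilon,\qquad \bar k=\lceil2/(\gamma\epsilon)\rceil.$$
For $k=0,\dots,\bar k$, take a $\xi$-solution $(\rho_k,h_k,\sigma_k)$ for $r+k\epsilon c$. Let $H\ge1$ bound every $\|h_k\|_\infty$. After shifting the $h_k$ by constants, a common span bound serves as $H$.

Let $j$ minimize $\rho_k-3\xi k$, and put $\lambda=j\epsilon$. Write $h_\pm=h_{j\pm1}$, $\sigma_\pm=\sigma_{j\pm1}$, $r_\pm=r_{\sigma_\pm}$ and $P_\pm=P_{\sigma_\pm}$. Define
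$$\begin{gathered}B=\frac{H^2}{\epsilon^2},\qquad\kappa=\frac{\epsilon^2}{H},\qquad\theta=\frac{h_+-h_-}{2\kappa},\qquad c_+=c_{\sigma_+}-\Delta,\qquad c_-=c_{\sigma_-}-5\Delta,\\ \underline x=\frac{h_+-h_j}{\epsilon}-3B,\qquad \overline x=\frac{h_j-h_-}{\epsilon}+3B.\end{gathered}\tag{4}$$
Objects involving the index $j-1$ are used only when $j\ge1$.

**Lemma 1.** *We have $\lambda<2/\gamma$, so $j<\bar k$. If $j=0$, then $\sigma_+$ satisfies (3). If $j\ge1$, then*
$$-5B\le\underline x\le\theta\le\overline x\le5B,\qquad c_++P_+\underline x\ge\underline x,\qquad c_-+P_-\overline x\le\overline x,\tag{5}$$
$$r_i+\lambda c_i+P_ih_i-h_i\ge\rho^*-2\epsilon\qquad(i=\pm).\tag{6}$$

**Step 2: A monotone fixed point.** Assume $j\ge1$. Think of $q_i(s)$ as the future surplus when $\sigma_i$ is played first. Given functions $q=(q_-,q_+)$, let $\pi_q$ play $\sigma_i(s)$ with probability $p_i(s)$, where $p_-=1-p_+$ and
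$$p_+=\begin{cases}0&\text{if }q_-\ge\theta,\\ 1&\text{if }q_-<\theta\text{ and }q_+\le\theta,\\ (\theta-q_-)/(q_+-q_-)&\text{if }q_-<\theta<q_+.\end{cases}$$
The resulting surplus is
$$\Sigma(q):=p_-q_-+p_+q_+=\begin{cases}q_-&\text{if }q_-\ge\theta,\\ \min\{q_+,\theta\}&\text{otherwise.}\end{cases}$$
With $x=\Sigma(q)$, this is a threshold rule:
$$p_+>0\ \Rightarrow\ x\le\theta,\qquad p_->0\ \Rightarrow\ x\ge\theta.\tag{7}$$
Call $q$ *consistent* if $x=\Sigma(q)$ satisfies $|x|\le5B$ and $|q_i-c_i-P_ix|\le\Delta$ everywhere, for $i=\pm$.

**Lemma 2.** *A consistent pair exists.*

The reason is that $\Sigma$ is monotone. Iteration from $\overline x$ converges pointwise, so no topology on $\mathcal S$ is needed.

**Step 3: Paying for the switches.**

**Lemma 3.** *If $q$ is consistent, then $\pi_q$ satisfies (3).*

By (7), the policy played always attains $\max\{h_+-\kappa x,\ h_-+\kappa x\}$. Switching therefore costs only $\kappa$ times the movement of $x$. Since $x$ has size $O(B)$ and drift $O(1)$, it moves by $O(\sqrt B)$ per step on average. The cost per step is $O(\kappa\sqrt B)=O(\epsilon)$.

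### 3.2 Several constraints

With several constraints, $x$ is a vector and monotonicity is lost. We replace it by convexity. Call $P$ *dominated* if all $P(\cdot|s,a)$ are absolutely continuous with respect to one $\sigma$-finite measure. Countable models, linear models and models with transition densities are dominated.

**Theorem 3.** *Let $P$ be dominated.*

1. *Let $g$ and $b$ have $m$ components. Suppose that Assumption 1 holds for all $\lambda\in\mathbb R_+^m$ and Assumption 2 holds componentwise. Then statement 1 of Theorem 1 holds.*
2. *Let $f:\mathcal S\times\mathcal A\to\mathbb R^m$ be bounded, with $w^\top f$ solvable for all $w\in\mathbb R^m$. Put*
$$\mathcal G=\{z:\ w^\top z\le\rho(w^\top f)\text{ for all }w\}.$$
*Under any policy, all limit points of $\frac1T\mathbb E\sum_{t\le T}f(s_t,a_t)$ lie in $\mathcal G$. For every $z\in\mathrm{relint}(\mathcal G)$, some stationary policy makes these averages converge to $z$ from every initial state.*

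In a finite weakly communicating model, take $f$ to be the state–action indicator vector. Statement 2 then gives the relative-interior inclusion noted by Mannor and Tsitsiklis (2005) and proved by Yu, Baek and Lee (2026).

## 4 Learning stationary policies for average-reward linear CMDPs

### 4.1 Challenges and techniques: average-reward linear CMDPs

In a tabular model, a mixture of policies can be converted into a stationary policy through occupation measures. In a linear model these depend on $\nu$, which cannot in general be estimated in total variation from a number of samples independent of $|\mathcal S|$. Our construction needs only expectations $Pv$, each determined by $d$ numbers.

Two difficulties remain. The iteration behind Lemma 2 is not a contraction, and regression does not preserve monotonicity. We restore monotonicity with running minima. We then bound the number of iterations by the total decrease of $Px$ at the spanner pairs.

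### 4.2 Proposed algorithm

For each function $v$ encountered, draw $N$ fresh samples from each $P(\cdot|z_l)$. Let $\widehat m_l(v)$ be the sample mean of $v$, and set $\widehat Pv(s,a)=\sum_l\alpha_l(s,a)\widehat m_l(v)$.

Given a span bound $H$, use $\Delta,\xi,\bar k$ from Section 3.1 and
$$\begin{gathered}B=9H^2/\epsilon^2,\qquad G=4/\gamma,\qquad L=6H/\xi,\qquad \beta=1-1/L,\qquad \iota=\xi/(12L),\\ n_1=\lceil L\log(G/\iota)\rceil,\qquad n_2=\lceil80dB/\Delta\rceil,\qquad n_3=(\bar k+1)(n_1+1)+n_2+1,\\ N=\lceil8d^2(GL+5B)^2\iota^{-2}\log(2dn_3/\delta)\rceil.\end{gathered}$$

**Algorithm 1 (Monotone surplus iteration).**

1. For each $k=0,\dots,\bar k$, start from $V_0=0$. For $n=0,\dots,n_1$, set $Q_n=r+k\epsilon c+\beta\widehat PV_n$, and let $V_{n+1}$ be $\max_aQ_n(\cdot,a)$ clipped to $[-GL,GL]$. Put $\rho_k=V_{n_1}(s_1)/L$ and $h_k=V_{n_1}-V_{n_1}(s_1)$. Let $\sigma_k$ be greedy for $Q_{n_1}$, with ties broken in a fixed order.
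2. Let $j$ minimize $\rho_k-3\xi k$. If $j=0$, return $\sigma_1$. Otherwise form the objects in (4), with $3H$ in place of $H$.
3. Set $x_0=q_-^0=\overline x$ and $q_+^0=+\infty$. For $n=1,\dots,n_2$, set
$$\begin{aligned}q_-^n&=\min\{q_-^{n-1},\ c_-+\widehat P_-x_{n-1}\},\\ q_+^n&=\min\big\{q_+^{n-1},\ \max\{\underline x,\ c_++\widehat P_+x_{n-1}\}\big\},\qquad x_n=\Sigma(q^n).\end{aligned}$$
4. Return $\pi_{q^n}$ for an $n$ minimizing $\sum_l\big(\widehat m_l(x_{n-1})-\widehat m_l(x_n)\big)$.

**Theorem 4.** *Consider a linear CMDP satisfying Assumptions 1 and 2, with known $\gamma$ and a known span bound $H\ge1$ for $\lambda\in[0,3/\gamma]$. With probability at least $1-\delta$, Algorithm 1 returns a stationary policy satisfying (3) with $B=9H^2/\epsilon^2$. In particular, this policy is feasible and $7\epsilon$-optimal from every state.*

*The algorithm uses at most $dNn_3=\mathrm{poly}(d,H,1/\gamma,1/\epsilon,\log(1/\delta))$ samples. Its number of arithmetic operations, and the cost of evaluating the policy at a state, are polynomial in these parameters and $|\mathcal A|$.*

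**Comparisons with prior works.** For weakly communicating models, Ghosh et al. (2023) and Yu, Baek and Lee (2026) bound the regret of a changing sequence of policies. Yu, Bae and Lee (2026) obtain $\widetilde O(\sqrt T)$ tabular regret by adding the past violation to the state. These results assume an optimal stationary policy with constant gains. Theorem 4 needs no optimal policy, but it uses a generative model.

Wei, Li and Yang (2025) also use a generative model. Their algorithm is tabular and outputs a mixture from which one policy is drawn and followed forever, so feasibility holds only on average over the draw. To our knowledge, Theorem 4 is the first guarantee for learning a single stationary policy in average-reward linear CMDPs without a mixing or unichain assumption.

### 4.3 Outline of analysis

Lemmas 1 and 3 already tolerate errors. It is therefore enough to show that Line 1 produces $\xi$-solutions and that Line 4 selects a consistent pair. Appendix D proves both facts.

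## 5 Conclusion

The Bellman assumption used in unconstrained learning, together with the Slater condition, gives strong duality over stationary policies on arbitrary spaces. The worst-case transient loss of stationary policies is $\Theta(H^2/\epsilon^2)$, and policies with this guarantee can be learned efficiently in linear CMDPs.

Two questions remain. We do not know whether domination is necessary for two or more constraints. The polynomial in Theorem 4 has high degree, and the optimal sample complexity is open.

## A Related work

**Duality in infinite models.** Randomizing between two Lagrangian-optimal policies goes back to Beutler and Ross (1985), and to Sennott (1993) for countable models. Both use recurrence assumptions. Borkar (1994) developed the convex-analytic approach through ergodic occupation measures.

On Borel spaces, Kurano et al. (2000), Hernández-Lerma et al. (2003) and H. Yu (2019) prove duality for linear programs over invariant measures. They require compactness or strictly unbounded costs, together with continuity or majorization of the kernel. These programs optimize over the initial distribution as well as the policy. Our result holds from every initial state, but it does not cover unbounded costs.

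**Related techniques.** Policies driven by past violation appear in Calvo-Fullana et al. (2021), and quadratic potentials for that quantity are standard (Neely, 2010). Bohez et al. (2019) use state-dependent multipliers empirically.

Our proof of Theorem 3 borrows the half-space viewpoint of Blackwell (1956), the use of curved sets of continuation values from Fudenberg et al. (1994), and weak compactness under domination as in Nowak and Raghavan (1992). Line 1 of Algorithm 1 is the standard discounted approximation (Wei et al., 2020).

## B Additional discussions

**Communication does not suffice.** Let $\mathcal S=\{0,1,2,\dots\}$, $s_1=0$ and $b=1/2$. At $0$, one may stay, with $(r,g)=(0,1)$, or move to $1$, with $(r,g)=(0,0)$. Every other state gives $(r,g)=(1,0)$ and takes a symmetric random-walk step. All states communicate, and the Slater condition holds.

A stationary policy either stays at $0$ forever or induces a null recurrent chain. Its gains are therefore $(0,1)$ or $(1,0)$. Thus $J_r^*(0)=0$, while $D(\lambda)=\max\{\lambda/2,1-\lambda/2\}\ge1/2$.

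**Feasibility does not suffice.** Yu, Baek and Lee (2026) need no Slater condition for finite models. With infinitely many actions it cannot be dropped. Take one state, $\mathcal A=[0,1]$, $g(a)=1-a$, $r(a)=\mathbb 1\{a>0\}$ and $b=1$. Assumption 1 holds, but $J_r^*=0$ and $D\equiv1$.

**Sample paths.** The proof of Lemma 3 shows that the bounded variables $c(s_t,a_t)+x(s_{t+1})-x(s_t)$ have nonnegative conditional means, and it gives a similar inequality for the reward. By the martingale strong law, our policies are feasible and $7\epsilon$-optimal almost surely.

## C Missing proofs for Section 3

### C.1 Proof of Lemma 1

We have $\rho_j\ge\gamma\lambda-\xi$, $\rho_0\le1+\xi$ and $3\xi j=3\Delta\lambda$. Minimality of $j$ gives $(\gamma-3\Delta)\lambda\le1+2\xi$. Hence $\lambda\le18/(13\gamma)<2/\gamma$. Minimality also gives
$$\rho_{j+1}-\rho_j\ge3\xi,\qquad\text{and, if }j\ge1,\qquad\rho_j-\rho_{j-1}\le3\xi.$$

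Combine the second inequality of (2) at index $j\pm1$ with the first at index $j$, evaluated at the action $\sigma_\pm(s)$. This yields
$$\begin{aligned}\epsilon c_{\sigma_+}+(P_+-I)(h_+-h_j)&\ge\rho_{j+1}-\rho_j-2\xi\ge\xi,\\ \epsilon c_{\sigma_-}+(P_--I)(h_j-h_-)&\le\rho_j-\rho_{j-1}+2\xi\le5\xi.\end{aligned}$$
Dividing by $\epsilon$ gives the last two inequalities in (5). The first chain in (5) follows from $|\theta|\le B$ and $2H/\epsilon\le2B$.

For (6), use $\rho_{j\pm1}\ge\rho^*-\xi$ and $(\lambda\pm\epsilon)c_{\sigma_\pm}\le\lambda c_\pm+5\lambda\Delta+\epsilon$ in (2). The total error is at most
$$2\xi+5\lambda\Delta+\epsilon\le\epsilon/8+5\epsilon/8+\epsilon\le2\epsilon.$$

If $j=0$, the inequalities for the index $+$ still hold, with $\lambda=0$. Applying (1) with $v=\underline x$ and $v=h_+$ bounds the violation of $\sigma_+$ by $4B$ and its regret by $2\epsilon T+2H$. ∎

### C.2 Proof of Lemma 2

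The rule $\Sigma$ is nondecreasing in both arguments, and
$$\min\{q_+,\theta\}\le\Sigma(q)\le\max\{q_-,\theta\}.\tag{8}$$
It is also continuous along decreasing convergent sequences. Indeed, if the limit of $q_-$ is at least $\theta$, then so is every term. Otherwise the terms are eventually below $\theta$.

Define the monotone operator $\Phi x=\Sigma(c_-+P_-x,\ c_++P_+x)$. By (5) and (8), $\Phi\overline x\le\overline x$ and $\Phi\underline x\ge\underline x$. Thus $x_n=\Phi^n\overline x$ decreases pointwise to a measurable $x$ with $\underline x\le x\le\overline x$.

Bounded convergence gives $P_ix_n\downarrow P_ix$, so $x=\Phi x$. The pair $q_i=c_i+P_ix$ is consistent. ∎

### C.3 Proof of Lemma 3

Write $\pi=\pi_q$ and $x=\sum_ip_iq_i$. Consistency gives
$$\Big|\sum_ip_ic_i+P_\pi x-x\Big|\le\Delta.\tag{9}$$

**Violation.** Since $c_i+\Delta\le c_{\sigma_i}$, (9) implies $c_\pi+P_\pi x-x\ge0$. By (1), the violation is at most $\mathrm{sp}(x)\le10B$.

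**Regret.** Identify $\pm$ with $\pm1$ and put $\psi=\max_i(h_i-i\kappa x)$. Then $|\psi|\le H+5\kappa B=6H$.

If $p_i(s)>0$, then (7) and the definition of $\theta$ give $\psi(s)=h_i(s)-i\kappa x(s)$. Also, $h_i\le\psi+i\kappa x$ everywhere. Therefore
$$\sum_ip_i(P_ih_i-h_i)\le P_\pi\psi-\psi+\kappa\sum_ip_i|P_ix-x|.\tag{10}$$

By (9), $|P_\pi x-x|\le1+6\Delta\le3/2$. Jensen's inequality then gives
$$\sum_ip_i(P_ix-x)^2\le P_\pi(x^2)-x^2-2x(P_\pi x-x)\le P_\pi(x^2)-x^2+15B.$$
Let $\eta=\epsilon/(8B)$. Since $\kappa^2B=\epsilon^2$, every real $z$ satisfies $\kappa|z|\le\eta z^2+\kappa^2/(4\eta)=\eta z^2+2\epsilon$. Hence
$$\kappa\sum_ip_i|P_ix-x|\le\eta\big(P_\pi(x^2)-x^2\big)+4\epsilon.\tag{11}$$

Average (6) with weights $p_i$ and insert (9), (10) and (11). With $y=\psi+\eta x^2-\lambda x$, we obtain
$$r_\pi+P_\pi y-y\ge\rho^*-6\epsilon-\lambda\Delta\ge\rho^*-7\epsilon.$$
Finally, $\mathrm{sp}(y)\le12H+25B/8+20B/\gamma\le36B/\gamma$. Now apply (1). ∎

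### C.4 Proof of Theorem 1

Lemmas 1–3 prove statement 2. Only multipliers up to $\bar k\epsilon\le3/\gamma$ were used. Letting $\epsilon\to0$ gives $J_r^*(s_1)\ge\rho^*$.

For any $\pi\in\Pi^{\rm HR}$, superadditivity of liminf gives
$$J_r^\pi(s_1)+\lambda^*\big(J_g^\pi(s_1)-b\big)\le\rho(r+\lambda^*c)=\rho^*.$$
So no feasible policy has gain above $\rho^*$, and $D(\lambda^*)\le\rho^*$. With weak duality,
$$\rho^*\le J_r^*(s_1)\le\inf_{\lambda\ge0}D(\lambda)\le D(\lambda^*)\le\rho^*.\qquad∎$$

### C.5 Proof of Theorem 2

**Step 1: The instance.** Put $\tau=200\epsilon$, $n=\lfloor H/(2\tau)\rfloor\ge25$ and $K=\lceil10^3n^5/\tau\rceil$. The actions are $a=\pm1$, and action $a$ leads deterministically from $s$ to a state $s^a$.

Some states are *tolls*, with indicator $\ell(s)$. Let $u(s)$ and $v(s)$ count the tolls on the paths from $s$, including $s$, under the constant actions $-1$ and $+1$ respectively.

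Let $\mathcal S_0=\{o\}$, where $o$ is absorbing and is not a toll. Obtain $\mathcal S_{k+1}$ by adding to $\mathcal S_k$:

- for all $s,s'\in\mathcal S_k$ with $u(s)\le n$ and $v(s')\le n$, a toll-free *junction* at which $-1$ leads to $s$ and $+1$ leads to $s'$;
- for all $s\in\mathcal S_k$ with $\min\{u(s),v(s)\}<n$, a toll at which both actions lead to $s$.

Take $\mathcal S=\mathcal S_K$. All paths reach $o$, so the model is unichain. Junctions have $u,v\le n$, and at most $n$ tolls occur consecutively. Thus $u,v\le2n$ everywhere. Set
$$r(s,a)=\tfrac12-\tfrac a4-\tau\ell(s),\qquad g(s,a)=\tfrac12+\tfrac a4,\qquad b=\tfrac12.$$

The Slater constant is $1/4$. The reward $r+\lambda c$ has optimal gain $\rho=\frac12+\frac{|\lambda-1|}4$, so $\rho^*=\frac12$. Define $h(o)=0$ and, recursively,
$$h(s)=\max_a\big[(r+\lambda c)(s,a)-\rho+h(s^a)\big].$$
This solves the Bellman equation. We have $h\le0$, and following the better constant action shows $h\ge-2n\tau\ge-H$. So Assumption 1 holds with span $H$.

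(With a clock, alternating the constant actions in blocks of length $\lceil H/\epsilon\rceil$ loses at most $H$ per block to tolls. This achieves $M=O(H/\epsilon)$.)

Since $n-2\ge H/(400\epsilon)-3\ge0.0022H/\epsilon$, it suffices to prove $M\ge(n-2)^2/32$. Suppose that a stationary $\pi$ satisfies the hypothesis with $M<(n-2)^2/32$. We may assume $M\ge1$.

**Step 2: Affine value functions.** The hypothesis gives, for all $s,T$,
$$\Big|\mathbb E_s^\pi\sum_{t\le T}a_t\Big|\le4(\epsilon T+M),\qquad0\le\mathbb E_s^\pi\sum_{t\le T}\ell(s_t)\le\frac{2(\epsilon T+M)}\tau.$$
Let $\beta=1-\epsilon/M$, $\iota=1/40$ and $W=3\iota$. For $w\in[-W,W]$ define
$$F_s(w)=\mathbb E_s^\pi\sum_{t\ge1}\beta^{t-1}\big(wa_t-\ell(s_t)\big).$$
Average the preceding bounds over a geometric $T$ with mean $M/\epsilon$. This shows that the affine function $F_s$ has slope in $[-8M,8M]$ and satisfies $|F_s|\le5M/\tau$. Thus $(1-\beta)|F_s|\le\iota$, and stationarity gives
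$$F_s(w)\le\iota-\ell(s)+\max\{F_{s^-}(w)-w,\ F_{s^+}(w)+w\}.\tag{12}$$

**Step 3: Stable envelopes.** For $0\le u,v\le n$ and $n\le k\le K$, put
$$X_u^k=\min\{F_s:s\in\mathcal S_k,\ u(s)=u\},\qquad Y_v^k=\min\{F_s:s\in\mathcal S_k,\ v(s)=v\}.$$
Chains of tolls ending at $o$ make these sets nonempty. The envelopes are concave, $8M$-Lipschitz and nonincreasing in $k$.

If an envelope drops by more than $\iota$ at some point between levels $k$ and $k+1$, its integral drops by at least $\iota^2/(64M)$. The total drop of all integrals is at most $40(n+1)WM/\tau$. So such a drop occurs at no more than $300(n+1)n^4/\tau<K-n$ levels.

Fix a level $k<K$ with no such drop, and write $X_u,Y_v$ for its envelopes. Every $s\in\mathcal S_{k+1}$ then satisfies $F_s\ge X_{u(s)}-\iota$ if $u(s)\le n$, and $F_s\ge Y_{v(s)}-\iota$ if $v(s)\le n$.

For $u<n$, apply (12) to the toll leading to a minimizer of $X_u(w)$. This gives $X_{u+1}(w)\le X_u(w)-1+5\iota$. The same argument applies to $Y$, so
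$$X_{u+1}\le X_u-\tfrac12,\qquad Y_{v+1}\le Y_v-\tfrac12.\tag{13}$$
Next fix $u,v,w_0$, and take the junction leading to minimizers of $X_u(w_0)$ and $Y_v(w_0)$. Its affine function $F$ satisfies
$$F\ge\max\{X_u,Y_v\}-\iota,\qquad F(w_0)\le\iota+\max\{X_u(w_0)-w_0,\ Y_v(w_0)+w_0\}.\tag{14}$$

**Step 4: The envelopes cross.** Taking $w_0=W$ and $v=n$ in (14) gives $X_u(W)\le Y_n(W)+5\iota$. By (13), $X_u(W)<Y_v(W)$ for $v<n$. Symmetrically, $X_u(-W)>Y_v(-W)$ for $u<n$.

For $u,v<n$, let $w_{uv}$ be the smallest zero of $X_u-Y_v$. By (13), it is strictly decreasing in $u$ and strictly increasing in $v$. For $1\le u,v\le n-2$, define the open interval
$$I_{uv}=\big(\max\{w_{u+1,v},w_{u,v-1}\},\ \min\{w_{u-1,v},w_{u,v+1}\}\big).$$
It contains $w_{uv}$. Each endpoint is a crossing with one index changed by one, so (13) gives $|X_u-Y_v|\ge1/2$ there.

Let $Z=(X_u+Y_v)/2$ and apply (14) at $w_0=w_{uv}$. We get $F\ge Z+\frac14-\iota$ at both endpoints, and $F(w_{uv})\le Z(w_{uv})+4\iota$. Since $F$ is affine, $Z(w_{uv})$ exceeds the chord of $Z$ over $I_{uv}$ by at least $\frac14-5\iota=\frac18$.

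Let $\chi_{uv}$ be the decrease of the slope of $Z$ within $I_{uv}$. A concave function exceeds its chord by at most a quarter of the interval length times its slope decrease. Hence
$$|I_{uv}|\,\chi_{uv}\ge\tfrac12.$$

**Step 5: Counting.** For fixed $u$, the intervals $I_{uv}\subseteq(w_{u,v-1},w_{u,v+1})$ cover each point at most twice. The same holds for fixed $v$. Each envelope has total slope decrease at most $16M$. Therefore
$$\sum_{u,v}|I_{uv}|\le4W(n-2),\qquad\sum_{u,v}\chi_{uv}\le32M(n-2).$$
By Cauchy–Schwarz,
$$\tfrac12(n-2)^4\le\Big(\sum_{u,v}\sqrt{|I_{uv}|\chi_{uv}}\Big)^2\le128WM(n-2)^2=9.6\,M(n-2)^2.$$
This contradicts $M<(n-2)^2/32$. ∎

### C.6 Proof of Theorem 3

Unmarked norms are Euclidean.

**Lemma 4.** *Let $P$ be dominated, and let $f:\mathcal S\times\mathcal A\to\mathbb R^m$ satisfy $\|f\|\le1$. Let $C\ne\{0\}$ be a closed convex cone and $\omega\in(0,1]$. Suppose that for each unit $w\in C$ there are a bounded $h$ and a deterministic stationary $\sigma$ with $w^\top f_\sigma+P_\sigma h-h\ge\omega$. Then there are $\pi\in\Pi$ and a bounded $U:\mathcal S\to\mathbb R^m$ such that*
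$$w^\top(f_\pi+P_\pi U-U)\ge0\quad\text{on }\mathcal S,\text{ for all }w\in C.$$

*Proof.* **Step 1: A Lipschitz potential.** Take a finite $(\omega/4)$-net $\{w_i\}$ of the unit vectors of $C$, with associated $h_i,\sigma_i$. Shift the $h_i$ so that $0\le h_i\le H$ for some $H\ge1$. Write $f_i=f_{\sigma_i}$ and $P_i=P_{\sigma_i}$, and put $L=4H/\omega$. For every unit $w\in\mathbb R^m$ define
$$\psi(s,w)=\max\Big\{0,\ \max_i\big[h_i(s)-L(\|w-w_i\|-\omega/4)_+\big]\Big\}.$$
This function takes values in $[0,H]$ and is $L$-Lipschitz in $w$.

If $w\in C$, the inner maximum is nonnegative, so a maximizing index $i$ has $\|w-w_i\|\le\omega/2$. The $i$th bracket is a lower bound for $\psi(\cdot,w)$ everywhere and equals it at $s$. Therefore
$$w^\top f_i(s)+P_i\psi(\cdot,w)(s)\ge\psi(s,w)+\omega/2.\tag{15}$$

**Step 2: An invariant convex set.** Put $R=2H+2L^2/\omega$ and
$$\Gamma_s(u)=\min_{\|w\|=1}\big[w^\top u-\psi(s,w)\big].$$
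This function is concave, with $\Gamma_s(u)\le-\|u\|$ and $\Gamma_s(0)\ge-H$. Let $\mu$ be a dominating probability measure, and define
$$\mathcal K=\{U\in L^2(\mu;\mathbb R^m):\ \Gamma_s(U(s))\ge-R\text{ for }\mu\text{-a.e. }s\}.$$
This set is nonempty, closed and convex. Its elements satisfy $\|U(s)\|\le R$ almost everywhere.

Let $C^*=\{z:w^\top z\ge0\text{ for all }w\in C\}$. For $U\in\mathcal K$ and any $s$, consider the closed convex set
$$Z_s=\mathrm{conv}\{f_i(s)+P_iU(s)\}_i-C^*.$$
Every unit $w$ satisfies
$$\sup_{u\in Z_s}w^\top u\ge\psi(s,w)-R+\omega/2.\tag{16}$$
For $w\in C$, this follows from (15) and $w^\top U\ge\psi(\cdot,w)-R$ a.e. For $w\notin C$, the supremum is infinite.

Let $\alpha$ be a probability measure on the unit sphere. Write its mean as $t\hat w$, with $\|\hat w\|=1$ and $t\in[0,1]$. Then $\int\|w-\hat w\|^2d\alpha=2(1-t)$. By (16) and the Lipschitz bound,
$$\begin{aligned}\sup_{u\in Z_s}\int\big[w^\top u-\psi(s,w)\big]d\alpha&\ge t\Big(\psi(s,\hat w)-R+\frac\omega2\Big)-\psi(s,\hat w)-L\sqrt{2(1-t)}\\&\ge-R+\frac\omega2+\frac{2L^2}\omega(1-t)-L\sqrt{2(1-t)}\\&\ge-R+\frac\omega4.\end{aligned}$$
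The minimax theorem (Appendix E) gives $\sup_{Z_s}\Gamma_s\ge-R+\omega/4$. Since $\Gamma_s(u)\le-\|u\|$, this supremum is attained at a point of norm at most $R$.

Let $\Phi U(s)$ be the unique maximizer over $Z_s$ of $\Gamma_s(u)-\omega\|u\|^2/(4R^2)$. Comparison with that point gives $\Gamma_s(\Phi U(s))\ge-R$ for every $s$.

**Step 3: The fixed point.** The vector $\Phi U(s)$ depends continuously on the finite list $(h_i(s),\,f_i(s)+P_iU(s))_i$. Indeed, along a convergent sequence of lists, the objectives converge uniformly, the sets converge in Hausdorff distance, and the maximizers stay bounded. Every limit point is therefore the unique maximizer. In particular, $\Phi U$ is measurable, and $\Phi$ maps $\mathcal K$ into itself.

Suppose $U_n\to U$ weakly in $\mathcal K$. Uniform boundedness extends the convergence to integrals against $L^1(\mu)$ densities. Hence $P_iU_n(s)\to P_iU(s)$ for every $s$. It follows that $\Phi U_n\to\Phi U$ pointwise, and so in $L^2$.

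Since $\mathcal K$ is weakly sequentially compact, $\Phi$ is norm-continuous with relatively compact range. Schauder's theorem gives a fixed point $U$. Replacing $U$ by its version $\Phi U$ changes no $P_iU$. Thus $U(s)\in Z_s$ and $\|U(s)\|\le R$ for every $s$.

Let $p(s)$ be the probability vector of least norm with
$$\sum_ip_i\big(f_i(s)+P_iU(s)\big)-U(s)\in C^*.$$
It is measurable, being the limit as $n\to\infty$ of the unique minimizers over the simplex of $\|p\|^2$ plus $n$ times the squared distance of this vector from $C^*$. Let $\pi$ play $\sigma_i(s)$ with probability $p_i(s)$. ∎

**Proof of statement 1.** Since $\rho(r+\lambda^\top c)\ge\gamma\|\lambda\|_1$, its minimum $\rho^*\in[0,1]$ over $\mathbb R_+^m$ is attained. Fix $\epsilon\in(0,1]$ and let $f=(r-\rho^*+\epsilon,\ c)$. For $w=w_0(1,\lambda)$ with $w_0>0$, $\lambda\ge0$ and $\|w\|_1=1$,
$$\rho(w^\top f)\ge\max\{\epsilon w_0,\ \gamma(1-w_0)-w_0\}\ge\epsilon\gamma/3.$$
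The last inequality follows by considering $w_0\ge\gamma/3$ and $w_0<\gamma/3$.

Such $w$ are dense in the simplex, and $f$ is bounded. So Lemma 4 applies to a positive multiple of $f$, with $C=\mathbb R_+^{m+1}$ and some $\omega>0$. By (1), the resulting policy is feasible and has reward gain at least $\rho^*-\epsilon$. The argument of Appendix C.4 finishes the proof. ∎

**Proof of statement 2.** Limit points lie in $\mathcal G$ because $\rho(w^\top f)$ bounds every limsup average of $w^\top f$. As a supremum of limsup averages, $w\mapsto\rho(w^\top f)$ is finite and sublinear. It is therefore the support function of $\mathcal G$.

Let $C$ be the linear space parallel to the affine hull of $\mathcal G$. If $C=\{0\}$, every policy works. Otherwise, $z\in\mathrm{relint}(\mathcal G)$ implies that $\rho(w^\top(f-z))$ has a positive lower bound over unit $w\in C$.

Apply Lemma 4 to a positive multiple of $f-z$. By (1), every limit point $z'$ of the averages satisfies $w^\top(z'-z)\ge0$ for all $w\in C$. Since $z'\in\mathcal G$, we may take $w=z-z'$, which gives $z'=z$. ∎

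## D Missing proofs for Section 4

We prove Theorem 4.

**Estimation.** Call an estimate *accurate* if $|\widehat m_l(v)-Pv(z_l)|\le\iota/(2d)$ for all $l$. Since $Pv(s,a)=\sum_l\alpha_l(s,a)Pv(z_l)$, accuracy implies $\|\widehat Pv-Pv\|_\infty\le\iota$.

The steps below show that, as long as all previous estimates are accurate, the algorithm is well defined and the next function is bounded by $GL+5B$. Its samples are fresh. By Hoeffding's inequality, its estimate fails with conditional probability at most $\delta/n_3$. Hence all estimates are accurate with probability at least $1-\delta$. We work on this event.

**Step 1: Line 1 gives $\xi$-solutions.** Fix $k$ and put $f=r+k\epsilon c$, so $|f|\le G$. Let $V^*$ be the fixed point of the monotone contraction $\mathcal TV=\max_a(f+\beta PV)$. Then $|V^*|\le GL$.

For any $\xi'>0$, take a $\xi'$-solution $(\rho,h,\sigma)$ with $0\le h\le H$. By (2), $\mathcal T$ does not increase $h+L(\rho+\xi')$ and does not decrease $h-H+L(\rho-\xi')$. So $V^*$ lies between these functions. Letting $\xi'\to0$ gives $|V^*-L\rho(f)|\le H$.

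Clipping does not increase the distance to $V^*$, so $\|V_{n+1}-V^*\|_\infty\le\beta\|V_n-V^*\|_\infty+\iota$. Thus $V=V_{n_1}$ satisfies
$$\|V-V^*\|_\infty\le\beta^{n_1}GL+L\iota\le2L\iota.$$
It follows that $|h_k|\le2H+4L\iota\le3H$ and $\|\mathcal TV-V\|_\infty\le4L\iota$. Now
$$f+Ph_k-h_k-\rho_k=(f+\beta PV-V)+Ph_k/L.$$
The last term has absolute value at most $3H/L=\xi/2$. The bracket is at most $4L\iota$ for all actions, and at least $-4L\iota-2\iota$ at $\sigma_k(s)$. Since $6L\iota=\xi/2$, the triple $(\rho_k,h_k,\sigma_k)$ is a $\xi$-solution.

Lemma 1 therefore applies with $3H$ in place of $H$. It settles the case $j=0$, so assume $j\ge1$.

**Step 2: Line 4 selects a consistent pair.** The updates make $q_i^n$ nonincreasing in $n$, with $q_-^n\le\overline x$ and $q_+^n\ge\underline x$. By (5), (8) and monotonicity of $\Sigma$,
$$-5B\le\underline x\le x_n\le x_{n-1}\le\overline x\le5B.$$

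The exact quantities $t_i^n=c_i+P_ix_{n-1}$ are thus nonincreasing in $n$. By (5), they satisfy $t_-^n\le\overline x$ and $t_+^n\ge\underline x$. The minima and maxima in Line 3 would leave them unchanged. These operations are nonexpansive, so $|q_i^n-t_i^n|\le\iota$.

Put $E_n=\sum_lP(x_{n-1}-x_n)(z_l)$. Every summand is nonnegative, so
$$\|Px_{n-1}-Px_n\|_\infty\le2E_n.$$
Also $\sum_nE_n\le10dB$, so some $n\le n_2$ has $E_n\le\Delta/8$. The criterion in Line 4 estimates each $E_n$ within $\iota$. The selected $n$ therefore has $E_n\le\Delta/8+2\iota$, and
$$|q_i^n-c_i-P_ix_n|\le\iota+2E_n\le\Delta/4+5\iota\le\Delta.$$
The pair $q^n$ is consistent, and Lemma 3 gives (3).

**Complexity.** There are at most $n_3$ estimates, each using $dN$ samples and stored as $d$ numbers. Any $V_n$, $\sigma_k$, $q^n$ or $x_n$ can be evaluated at a state from these numbers and from that state's features and rewards, in $\mathrm{poly}(d,|\mathcal A|,n_2)$ operations. The algorithm evaluates functions only at $s_1$ and at sampled states. ∎

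## E Auxiliary results

**Schauder's theorem.** A continuous map from a nonempty closed convex subset of a Banach space into itself has a fixed point if its range is relatively compact.

**Minimax theorem (Sion).** Let $X$ and $Y$ be nonempty convex subsets of topological vector spaces, with $X$ compact. If $F:X\times Y\to\mathbb R$ is affine and continuous in each argument, then $\sup_Y\min_XF=\min_X\sup_YF$.

**Hoeffding's inequality.** The mean of $N$ independent variables in $[-A,A]$ deviates from its expectation by more than $t$ with probability at most $2\exp(-Nt^2/(2A^2))$.
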